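\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{\indent Theorem}[section]
\newtheorem{prop}[theo]{\indent Proposition}
\newtheorem{rem}[theo]{\indent Remark}
\newtheorem{lem}[theo]{\indent Lemma}
\newtheorem{ass}[theo]{\indent Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title[Hawkes networks with Gaussian signed weights]{A sharp stability threshold for large Hawkes networks with Gaussian signed weights and disorder below the leak rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$ interacting Hawkes processes with rectified linear rates and a common exponential kernel of leak rate $\nu$. The weights are independent Gaussian variables of variance $g^2/N$. Their means, of order $1/N$, depend only on which of two populations the sending unit belongs to, and add up to $b$ along each row. For $g<\nu$ we find an explicit $b_c<\nu$ such that, with probability tending to one as $N\to\infty$, the process is exponentially ergodic if $b<b_c$ and transient if $b>b_c$. Both statements hold for all initial states. The spectral radius appearing in the classical criteria is of order $\sqrt N$ here, and the spectral radius of the signed weight matrix gives the wrong threshold. Our transience criterion extends to all $g$ when $b>0$. The critical case and recurrence for $g\ge\nu$ remain open.
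\end{abstract}

\maketitle

\section{Introduction and main result}

Take $N$ units, divided into two populations $I_+$ and $I_-$ of sizes $N_+$ and $N_-$. The weight function from unit $j$ to unit $i$ is $W_{ij}e^{-\nu t}$, where
\[
W_{ij}=\frac{c_\pm}{N_\pm}+J_{ij}\quad\text{for } j\in I_\pm,\qquad c_+\ge0\ge c_-,\qquad \nu>0 .
\]
The matrix $J$ describes the heterogeneity of the weights, and $b:=c_++c_-$ is the net mean coupling. With $u^+=\max(u,0)$, the Hawkes process is
\begin{align*}
Z^j(t)&=\int_0^t\!\int_0^\infty \one_{\{z\le a_j+X_j(s-)^+\}}\,\pi^j(ds,dz),\\
X_i(t)&=e^{-\nu t}X_i(0)+\sum_{j=1}^NW_{ij}\int_0^te^{-\nu(t-s)}Z^j(ds),
\end{align*}
where the $\pi^j$ are independent Poisson random measures of intensity $ds\,dz$. Given $W$, the process $X$ is Markov on $\R^N$. We denote its semigroup by $P_t$, and its law started from $x$ by $\mathbb P_x$.

\begin{ass}\label{ass}
The parameters $\nu,c_+,c_-$, $g>0$ and $a>0$ do not depend on $N$. The ratios $N_\pm/N$ have positive limits, and the deterministic baselines satisfy $0<a_j\le a$. The $J_{ij}$ are independent with law $\cN(0,g^2/N)$, and independent of the $\pi^j$.
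\end{ass}

Thus about half of the weights are negative, and the populations are excitatory or inhibitory only on average.

The stability theorem of Br\'emaud and Massouli\'e \cite{BM} requires the spectral radius of $(|W_{ij}|)$ to be less than $\nu$. Later criteria use $(W_{ij}^+)$ instead \cite{CGMT,SRR}. Both radii are of order $g\sqrt N$ in our model, so neither criterion applies to any $g>0$. Raad and L\"ocherbach \cite{RL} showed that inhibition can stabilise a network whose spectral radius is arbitrarily large. Their weights are constant between populations, which reduces the process to two dimensions and allows an explicit Lyapunov function. A nearly complete classification is known for one unit in discrete time with memory two \cite{CMM}. For arbitrary signed matrices, Baeumer and Kresin \cite{BK} have proved, in a model that differs from ours essentially by the position of the baseline, that no algorithm decides whether an invariant probability exists.

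This leaves the question that May \cite{May} asked for linear systems: what replaces the spectral radius condition for a \emph{typical} large matrix? We answer it for $g<\nu$, that is, whenever the bulk of the spectrum of $W/\nu$ lies inside the unit disc.

Let $\zeta$ be a standard normal variable and put
\[
e_1(\theta)=\E(\theta+\zeta)^+,\qquad e_2(\theta)=\big(\E[((\theta+\zeta)^+)^2]\big)^{1/2}.
\]
Suppose $b>0$. On $(0,\infty)$, the function $g\,e_2(\theta)$ increases from $g/\sqrt2$ to $\infty$, while $b\,e_1(\theta)/\theta$ decreases from $\infty$ to $b$. We define $\Lambda=\Lambda(b,g)$ as their value at the unique crossing point:
\begin{equation}\label{eq:Lambda}
\Lambda=g\,e_2(\theta)=b\,e_1(\theta)/\theta .
\end{equation}
For $b\le0$ we put $\Lambda=g/\sqrt2$ by convention.

We use the normalised scalar product $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its norm $\|u\|$. The abbreviation w.h.p.\ means that the probability of the matrices $J$ concerned tends to one as $N\to\infty$.

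\begin{theo}\label{theo:main}
Under Assumption \ref{ass}, the following holds.

1) If $\max(g,\Lambda)<\nu$, then w.h.p.\ $X$ is positive Harris recurrent. Its invariant probability $\mu$ satisfies, with $V(x)=1+\|x\|^2$,
\[
\sup_{|f|\le V}|P_tf(x)-\mu(f)|\le C_NV(x)e^{-c_Nt}\qquad(x\in\R^N,\ t\ge0),
\]
where $C_N,c_N>0$ depend on the network. Moreover, with $C,c>0$ independent of $N$, w.h.p.
\begin{equation}\label{eq:moment}
\E_x\|X(t)\|^2\le C\big(1+e^{-ct}\|x\|^2\big)\qquad(x\in\R^N,\ t\ge0).
\end{equation}

2) If $b>0$ and $\Lambda>\nu$, then w.h.p.\ $\mathbb P_x(\|X(t)\|\to\infty)=1$ for every $x\in\R^N$.

In particular, let $g<\nu$ and define
\[
b_c=\nu\,\theta_c/e_1(\theta_c),\qquad\text{where } e_2(\theta_c)=\nu/g .
\]
Then $X$ is w.h.p.\ exponentially ergodic if $b<b_c$, and w.h.p.\ transient if $b>b_c$.
\end{theo}

\begin{rem}
One cannot simply delete the absolute values in the classical criterion. The spectral radius of $W$ tends to $\max(g,|b|)$ \cite{Tao}, whereas $b_c/\nu$ decreases from $1$ to about $0.69$ as $g/\nu$ goes from $0$ to $1$. For $g<\nu$ and $b_c<b<\nu$, all eigenvalues of $W/\nu$ therefore lie in the unit disc, and yet $X$ is transient. An example is $b=g=0.9\,\nu$, where $\Lambda\approx1.07\,\nu$.
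\end{rem}

\begin{rem}
When $c_+=c_-=0$, part 1) can also be derived from the Lyapunov function $\|x^+\|^2$ and the value of $\max\{\langle u,Ju\rangle:u\ge0,\|u\|=1\}$ found in \cite{MR}. That function cannot work for $c_+>\nu$, while Theorem \ref{theo:main} allows any $c_+$. We do not treat the line $\Lambda=\nu$, nor the region $\Lambda<\nu\le g$, nor $b\le0$ with $g\ge\nu$.
\end{rem}

Far from the origin, $X(t)$ is close to $e^{-\nu t}y(t)$, where
\begin{equation}\label{eq:ode}
\dot y=Wy^+
\end{equation}
and functions act on vectors coordinatewise. Most of our work concerns this equation.

\begin{theo}\label{theo:ode}
Under Assumption \ref{ass}, the following holds.

1) For $\lambda>\max(g,\Lambda)$ there is $C$ such that, w.h.p., every solution of \eqref{eq:ode} satisfies $\|y(t)\|\le Ce^{\lambda t}\|y(0)\|$ for all $t\ge0$.

2) For $b>0$ and $\lambda<\Lambda$ there are $T>0$ and $r\in(0,1/4)$ with the following property. W.h.p.\ there is $z\in\R^N$, with $\|z\|\ge1$ and $\|\Lambda^{-1}Wz^+-z\|\le r/2$, such that every solution with $\|y(0)-z\|\le r$ satisfies
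\[
\|y(T)/R-z\|\le r/2\quad\text{for some }R\ge e^{\lambda T}.
\]
\end{theo}

Equations of the form \eqref{eq:Lambda} are known in physics. They locate the onset of unbounded growth in the mean-field theories of threshold-linear networks \cite{KS} and Lotka--Volterra systems \cite{Bu}. Rigorous mean-field limits such as \cite{BAG} concern a bounded time interval and an initial state independent of $J$. Recurrence requires control of all times and all initial states, including those chosen with knowledge of $J$.

To obtain it, we make a noisy Euler scheme follow an arbitrary solution. If the noise decays exponentially, this has probability at least $e^{-CN}$, with $C$ independent of the time horizon. We deduce that the solution is precompact in the limit $N\to\infty$, and hence returns close to earlier positions. Between two such visits $C$ can be made arbitrarily small, which forces the coordinates of the solution to have Gaussian statistics.

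Several tools are borrowed. The Gaussian conditioning is that of \cite{Bo,BaM}. The compactness step follows Darbo's argument \cite{Da}, and the volume comparison is inspired by Kac--Rice counts of equilibria such as \cite{FK}. The passage to $X$ is the fluid limit method \cite{Dai}, applied to Hawkes processes in \cite{BK}, and the Doeblin bound extends the one in \cite{RL}.

\section{Proof of Theorem \ref{theo:ode}}

Write $Wu=Ju+m(u)\one$, where $\one=(1,\dots,1)$ and
\[
m(u)=\frac{c_+}{N_+}\sum_{j\in I_+}u_j+\frac{c_-}{N_-}\sum_{j\in I_-}u_j .
\]
W.h.p.\ $\|J\|_\op\le3g$, and then $\|W\|_\op\le C$. Unless stated otherwise, constants $C$ depend only on the parameters in Assumption \ref{ass}. Multiplying $(c_+,c_-,g)$ by a positive constant multiplies $\Lambda$ by that constant and rescales time in \eqref{eq:ode}.

\subsection{Exploring a Gaussian matrix}

For an $N\times d$ matrix $u$ and a law $\gamma$ on $\R^d$, put
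\[
\cW(u,\gamma)^2=\sum_\pm\frac{N_\pm}N\,\mathsf W_2\Big(\frac1{N_\pm}\sum_{i\in I_\pm}\delta_{u_i},\gamma\Big)^2,
\]
where $u_i$ is the $i$th row and $\mathsf W_2$ is the quadratic Wasserstein distance. If $\cW(u,\gamma)\le\eps$, $U$ has law $\gamma$ and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:test}
\big|\|f(u)\|-(\E f(U)^2)^{1/2}\big|\le\eps,\qquad |m(f(u))-b\,\E f(U)|\le C\eps .
\end{equation}

Let $\Gamma$ be an $N\times n$ matrix, $n\ge2$. We call it \emph{$\eps$-Gaussian} if $\cW(\Gamma O,\cN(0,I_2))\le\eps$ for every $n\times2$ matrix $O$ with orthonormal columns. We call it \emph{$(\eps,p)$-bounded} if at most $p$ singular values of $\Gamma/\sqrt N$ exceed $1+\eps$. It will be essential that the exponents in the next lemma do not depend on $n$.

\begin{lem}\label{lem:conc}
Fix $n,\eps,p$, and let $\Gamma$ have independent standard normal entries. For large $N$, it fails to be $\eps$-Gaussian with probability at most $e^{-\eps^2N/3}$, and fails to be $(\eps,p)$-bounded with probability at most $e^{-p\eps^2N/3}$.
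\end{lem}

\begin{proof}
Let $s_j$ be the singular values of $\Gamma/\sqrt N$. The functions $\sup_O\cW(\Gamma O,\cN(0,I_2))$ and $(\sum_j((s_j-1)^+)^2)^{1/2}$ are $N^{-1/2}$-Lipschitz in the entries. The first is at most $\cW(\Gamma,\cN(0,I_n))$, so both means tend to zero by the law of large numbers. Apply Gaussian concentration at the levels $\eps$ and $\eps\sqrt p$.
\end{proof}

An \emph{exploration} consists of finitely many \emph{seeds} and \emph{queries}. The seeds are independent standard Gaussian vectors of $\R^N$, independent of $J$. The queries are vectors $q_1,\dots,q_n$, where $q_k$ is a measurable function of the seeds and of $Jq_1,\dots,Jq_{k-1}$.

Gram--Schmidt orthonormalisation for $\langle\cdot,\cdot\rangle$ turns the queries into vectors $o_1,\dots,o_n$. When $q_k$ lies in the span of $o_1,\dots,o_{k-1}$, we choose a new direction $o_k$ by a fixed rule. Given the seeds and $Jo_1,\dots,Jo_{k-1}$, the restriction of $J$ to $\{o_1,\dots,o_{k-1}\}^\perp$ still has its original law. Hence the matrix
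\[
\Gamma=(\text{seeds},\ Jo_1/g,\dots,Jo_n/g)
\]
has independent standard normal entries. Let $Q=\spn(o_1,\dots,o_n)$, a space which contains the queries. If $\Gamma$ is $\eps$-Gaussian, then
\begin{equation}\label{eq:onQ}
\cW\big(Ju,\cN(0,g^2\|u\|^2)\big)\le\eps g\|u\|\qquad(u\in Q).
\end{equation}
If $\Gamma$ is $(\eps,p)$-bounded, then $\|Ju\|\le(1+\eps)g\|u\|$ on a subspace of codimension at most $p$ in $Q$.

We also need a simple form of state evolution \cite{Bo,BaM}. A family $(H_i)_{i\le N}$ of deterministic functions is \emph{regular} if their Lipschitz constants and their values at $0$ are bounded uniformly in $i$ and $N$.

\begin{lem}\label{lem:se}
Let $\xi^{(i)}$ be the $i$th row of the seeds. Suppose that
\[
q_{k,i}=F_{k,i}\big(\xi^{(i)},(Jq_1)_i,\dots,(Jq_{k-1})_i\big),\qquad k\le n,
\]
with regular families $F_k$ and fixed $n$. Let $\bar\xi$ be standard Gaussian, and let $\eta$ be an independent centred Gaussian vector, defined recursively by
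\[
\E\eta_k\eta_l=\frac{g^2}N\sum_i\E(F_{k,i}F_{l,i})(\bar\xi,\eta).
\]
Then for regular families $H,H'$,
\[
\frac1N\sum_i\Big[(H_iH_i')\big(\xi^{(i)},(Jq_1)_i,\dots,(Jq_n)_i\big)-\E(H_iH_i')(\bar\xi,\eta)\Big]\to0
\]
in probability.
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being Chebyshev's inequality. The argument of $H_iH_i'$ is the image of the $i$th row of $\Gamma$ under $\mathrm{diag}(I,gL)$, where $LL^\top$ is the Gram matrix of the queries. The induction hypothesis, applied to $F_k$ and $F_l$, gives $g^2LL^\top-\mathrm{Cov}(\eta)\to0$. The law of large numbers holds for each deterministic $L$. By a finite net and regularity, it holds uniformly on bounded sets of matrices $L$, so we may insert the random one. Finally, the Gaussian expectations are equicontinuous functions of $LL^\top$ on bounded sets.
\end{proof}

\subsection{Following a solution with a noisy scheme}

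In this subsection and the next, we suppose that $\max(g,\Lambda)<1$. Put $\omega=(1-g)/4$ and $A=3/\omega$. Choose $M\ge2A$ such that $g(1+A/M)\le1-2\omega$, and let
\[
\sigma(t)=e^{-\omega t},\qquad\rho(u)=(1-|u|/M)^+,\qquad\chi(u)=\min(u^2,u^{-2}),\quad\chi(0)=0 .
\]
An absolutely continuous path $x:[0,\infty)\to\R^N$ is \emph{admissible} if
\[
\|x(t)\|\le1,\qquad\dot x=-x+\gamma(t)Wx^+
\]
for some measurable $\gamma$ with values in $[0,1]$. Its \emph{cost} is
\[
\kappa_x(t)=\frac1N\sum_i\chi\big(x_i(t)/\sigma(t)\big).
\]
Roughly, this is the fraction of coordinates at distance of order $\sigma(t)$ from the corner of $u^+$.

A \emph{scheme} consists of integers $0\le S<T$, a step $h$ with $1/h\in\{2,3,\dots\}$, and numbers
\[
\gamma_k\in[0,1]\cap h\mathbb Z,\qquad\beta_k\in[0,A]\cap h\mathbb Z,\qquad 0\le k<n:=(T-S)/h .
\]
There are finitely many schemes with given $(S,T,h)$. Put $t_k=S+kh$, $\sigma_k=\sigma(t_k)$ and
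\[
f_k(u)=\gamma_k\big(u^+-\beta_k\sigma_k\,\rho(u/\sigma_k)\big).
\]
This function is $(1+A/M)$-Lipschitz. The term in $\rho$ will cancel the bias that the noise creates at the corner. Since $\sigma_{k+1}\ge(1-\omega h)\sigma_k$, induction gives
\begin{equation}\label{eq:sum}
\sum_{l<k}h(1-h)^{k-1-l}\sigma_l\le\frac{\sigma_k}{1-\omega}.
\end{equation}

A \emph{run} of the scheme is determined by $(Y_0,\xi_1,\dots,\xi_n)\in(\R^N)^{n+1}$ through
\[
Y_{k+1}=(1-h)Y_k+hWq_k+\sqrt h\,\sigma_k\xi_{k+1},\qquad q_k=f_k(Y_k).
\]
We measure sets of runs with $\M$, the product of Lebesgue measure for $Y_0$ and standard Gaussian measure for the $\xi_k$. For each fixed $Y_0$, the run is an exploration with seeds $\xi_k$ and queries $q_k$. It therefore has a matrix $\Gamma$ and a space $Q$. We write $\spn(\one,\Gamma)$ for the span of $\one$ and the columns of $\Gamma$. A ball of radius $r$ for $\|\cdot\|$ has volume at most $\cV(r):=(2\pi er^2)^{N/2}$.

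\begin{lem}\label{lem:vol}
Fix a scheme, $\eps,r>0$ and $p\ge1$. W.h.p.,
\begin{gather*}
\M\big(\|Y_0\|\le3,\ \Gamma\text{ is not }(\eps,p)\text{-bounded}\big)\le\cV(3)e^{-p\eps^2N/4},\\
\M\big(\|Y_0\|\le3,\ \dist(Y_0,\spn(\one,\Gamma))\le r,\ \Gamma\text{ is not }\eps\text{-Gaussian}\big)\le\cV(r)e^{-\eps^2N/4}.
\end{gather*}
\end{lem}

\begin{proof}
Take expectations over $J$. The law of $\Gamma$ does not depend on $Y_0$, so we may first integrate over $Y_0$ with $\Gamma$ fixed. In the second line, the set of relevant $Y_0$ is covered by a number of balls of radius $re^{\eps^2/20}$ that does not depend on $N$, because the span has dimension at most $2n+1$. Lemma \ref{lem:conc} and Markov's inequality give both bounds, as $1/3-1/20>1/4$.
\end{proof}

Next we construct runs that stay near a given sequence $x=(x_0,\dots,x_n)$ of points of the unit ball. With independent standard Gaussian vectors $\xi_0,\dots,\xi_n$, put $\delta_0=\sigma_0\xi_0$ and
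\begin{equation}\label{eq:delta}
\begin{split}
\delta_{k+1}&=(1-h)\delta_k+hWw_k+\sqrt h\,\sigma_k\xi_{k+1},\\
w_k&=f_k(x_k+\delta_k)-\E_\xi f_k(x_k+\delta_k).
\end{split}
\end{equation}
Here $\E_\xi$ is the expectation with $J$ and $x$ fixed. Let $s_k=(\E_\xi\|\delta_k\|^2)^{1/2}$.

\begin{lem}\label{lem:unif}
Fix a scheme. W.h.p., simultaneously for all such sequences $x$,
\[
s_k\le A\sigma_k\quad(k\le n),\qquad\|\E_\xi f_k(x_k+\delta_k)-\E f_k(x_k+s_k\zeta\one)\|\le h\quad(k<n).
\]
\end{lem}

\begin{proof}
In this proof constants may depend on the scheme, and we work on $\{\|J\|_\op\le3g\}$. Put
\[
\Delta(J,x)=\max_k(s_k-2\sigma_k/\omega)^++\max_k\|\E_\xi f_k(x_k+\delta_k)-\E f_k(x_k+s_k\zeta\one)\| .
\]
It suffices to prove that $\sup_x\Delta(J,x)\to0$ in probability. The vectors $\delta_k$ and $w_k$ are $C$-Lipschitz functions of $\xi$ for the Euclidean norms. The Gaussian Poincar\'e inequality therefore gives
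\begin{equation}\label{eq:poinc}
\E_\xi\Big(\sum_iu_iw_{k,i}\Big)^2\le C\sum_iu_i^2\qquad(u\in\R^N).
\end{equation}

{\bf Part 1.} Let $x$ be deterministic, depending on $N$ in an arbitrary way. Define $\tilde\delta$ by \eqref{eq:delta}, with $Ww_k$ replaced by $J\tilde w_k$, where
\[
\tilde w_k=f_k(x_k+\tilde\delta_k)-\E f_k(x_k+d_k\one).
\]
Here $d_k$ is the scalar Gaussian variable which Lemma \ref{lem:se} associates with a coordinate of $\tilde\delta_k$. Thus $d_0=\sigma_0\bar\xi_0$ and
\[
d_{k+1}=(1-h)d_k+h\eta_k+\sqrt h\,\sigma_k\bar\xi_{k+1}.
\]
The Lipschitz bound on $f_k$ gives $\mathrm{sd}(\eta_k)\le(1-2\omega)\,\mathrm{sd}(d_k)$, where sd is the standard deviation. The part of $d_k$ coming from $\bar\xi$ has variance at most $4\sigma_k^2$, since $4(1-h)^2+h\le4(1-\omega h)^2$. By \eqref{eq:sum} and induction,
\[
\mathrm{sd}(d_k)\le2\sigma_k+\frac{1-2\omega}{1-\omega}\,\frac{2\sigma_k}\omega\le\frac{2\sigma_k}\omega .
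\]

Apply Lemma \ref{lem:se} to two copies $\tilde\delta,\tilde\delta'$ with the same $J$ and independent seeds. Because of the centring, induction shows that the associated Gaussian sequences $d,d'$ are independent. Hence $\langle\tilde w_k,\tilde w_k'\rangle\to0$ and $\|\tilde\delta_k\|^2-\E d_k^2\to0$ in probability. These variables have bounded second moments on $\{\|J\|_\op\le3g\}$. Averaging over the seeds, we obtain
\[
\|\E_\xi\tilde w_k\|\to0,\qquad\E_\xi\|\tilde\delta_k\|^2-\E d_k^2\to0
\]
in probability. Moreover $\E_\xi\,m(w_k)^2\le C/N$ by \eqref{eq:poinc}, and
\[
\E_\xi\|w_k-\tilde w_k\|^2\le C\,\E_\xi\|\delta_k-\tilde\delta_k\|^2+\|\E_\xi\tilde w_k\|^2 .
\]
By induction, $\E_\xi\|\delta_k-\tilde\delta_k\|^2\to0$. It follows that $\Delta(J,x)\to0$ in probability.

{\bf Part 2.} By \eqref{eq:poinc}, $\E_\xi\|(J-J')w_k\|^2\le CN^{-1}\sum_{i,j}(J_{ij}-J'_{ij})^2$. Running \eqref{eq:delta} with the same seeds for $(J,x)$ and $(J',x')$, we get
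\[
|\Delta(J,x)-\Delta(J',x')|\le\frac C{\sqrt N}\Big(\sum_{i,j}(J_{ij}-J'_{ij})^2\Big)^{1/2}+C\max_k\|x_k-x_k'\| .
\]
Extend $\Delta(\cdot,x)$ to all matrices with the same Lipschitz constant. By Part 1, its median tends to zero uniformly in $x$. Since the entries of $J$ have variance $g^2/N$, Gaussian concentration shows that it exceeds $\eps$ with probability at most $e^{-\eps^2N^2/C}$ for large $N$. The sequences $x$ have an $\eps$-net of cardinality at most $(3/\eps)^{N(n+1)}$, and a union bound finishes the proof.
\end{proof}

A deterministic sequence of matrices $J$, with sizes $N\to\infty$, is called \emph{typical} if $\|J\|_\op\le3g$ and if, for each scheme, each $p$ and all rational $\eps,r$, the conclusions of Lemmas \ref{lem:vol} and \ref{lem:unif} hold from some term on.

\begin{prop}\label{prop:track}
There is a constant $C_0$ with the following property. Fix integers $0\le S<T$ and $\eta\in(0,1)$, and let $h$ be small enough. For large $N$ along a typical sequence, and for every admissible path $x$, there is a scheme with data $(S,T,h)$ such that the points $x_k=x(t_k)$ satisfy
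\begin{equation}\label{eq:euler}
\|x_{k+1}-(1-h)x_k-h\gamma_kWx_k^+\|\le C_0h^2,
\end{equation}
and such that the runs with
\begin{equation}\label{eq:close}
\|Y_0-x_0\|\le(1+\eta)\sigma_0,\qquad\|Y_k-x_k\|\le2A\sigma_k\quad(k\le n)
\end{equation}
have $\M$-measure at least
\[
\cV(\sigma_0)\exp\Big(-N\Big[C_0\int_S^T\kappa_x(t)\,dt+\eta\Big]\Big).
\]
\end{prop}

\begin{proof}
Choose $\gamma_k$ within $h$ of the mean of $\gamma$ on $[t_k,t_{k+1}]$. Since $\|\dot x\|\le C$, this gives \eqref{eq:euler}.

We choose the $\beta_k$ successively. The number $s_k$ depends only on the earlier choices. It is at most $A\sigma_k$, because Lemma \ref{lem:unif} holds for all the finitely many schemes with data $(S,T,h)$. Consider
\[
B(u)=\E\Big[(u+s_k\zeta)^+-\beta\sigma_k\,\rho\Big(\frac{u+s_k\zeta}{\sigma_k}\Big)\Big]-u^+ .
\]
As $M\ge2A$, we have $\E\rho(s_k\zeta/\sigma_k)\ge1/2$. Also $\E(s_k\zeta)^+\le A\sigma_k/2$. Hence there is $\beta\in[0,A]$ for which $B(0)=0$, and then $|B(u)|\le C|u|$. On the other hand,
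\[
0\le\E(u+s_k\zeta)^+-u^+\le\frac{s_k^2}{4|u|},\qquad\mathbb P(|u+s_k\zeta|\le M\sigma_k)\le\frac{M\sigma_k+s_k}{|u|}.
\]
Together these bounds give $B(u)^2\le C\sigma_k^2\chi(u/\sigma_k)$. Take $\beta_k$ within $h$ of $\beta$. By Lemma \ref{lem:unif},
\begin{equation}\label{eq:bias}
\|\E_\xi f_k(x_k+\delta_k)-\gamma_kx_k^+\|\le C\sigma_k\sqrt{\kappa_x(t_k)}+Ch .
\end{equation}

The sequence $Y_k=x_k+\delta_k$ is exactly the run with initial point $x_0+\sigma_0\xi_0$ and seeds $\xi_{k+1}+u_k$, where the deterministic vectors $u_k$ are given by
\[
\sqrt h\,\sigma_ku_k=x_{k+1}-(1-h)x_k-hW\,\E_\xi f_k(x_k+\delta_k).
\]
By \eqref{eq:euler} and \eqref{eq:bias}, $\|u_k\|^2\le Ch\kappa_x(t_k)+Ch^3/\sigma_k^2$. On $[0,T]$ the function $\kappa_x$ is Lipschitz, uniformly in $x$ and $N$. For small $h$ we thus have
\[
\frac12\sum_k\|u_k\|^2\le C_0\int_S^T\kappa_x+\frac\eta4 .
\]
The density with respect to $\M$ of this random run, evaluated at the run itself, is
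\[
(2\pi\sigma_0^2)^{-N/2}\exp\Big(N\Big[-\frac12\|\xi_0\|^2+\sum_k\langle u_k,\xi_{k+1}\rangle+\frac12\sum_k\|u_k\|^2\Big]\Big).
\]
As $N\to\infty$, uniformly in $x$, we have $\|\xi_0\|\to1$ and $\sum_k\langle u_k,\xi_{k+1}\rangle\to0$ in probability. Also $\|\delta_k\|$ concentrates around its mean, which is at most $A\sigma_k$. So with probability at least $1/2$, the run satisfies \eqref{eq:close} and its density is at most $\cV(\sigma_0)^{-1}\exp(N[C_0\int_S^T\kappa_x+\eta/2])$. This proves the lower bound.
\end{proof}

We shall always take $h\le\sigma(T)$. A run satisfying \eqref{eq:close} has $\|Y_0\|\le3$ and $\|q_k-\gamma_kx_k^+\|\le C\sigma_k$. Put
\[
\bar x_k=\sum_{l<k}h(1-h)^{k-1-l}\gamma_lx_l^+,\qquad\bar q_k=\sum_{l<k}h(1-h)^{k-1-l}q_l\in Q .
\]
By \eqref{eq:sum} and \eqref{eq:euler},
\begin{equation}\label{eq:rep}
\|\bar q_k-\bar x_k\|+\|x_k-W\bar x_k\|\le Ce^{-\omega kh},
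\end{equation}
with $C$ independent of $S,T,h$.

\subsection{Compactness and the upper bound}

The \emph{profile} of an admissible path is the triple of functions
\[
t\mapsto\|x(t)\|,\qquad(s,t)\mapsto\|x(s)-x(t)\|,\qquad t\mapsto\kappa_x(t).
\]
A \emph{limit profile} $(R,D,\kappa)$ is a locally uniform limit of such profiles along a typical sequence. Notice that $D$ is a pseudometric on $[0,\infty)$.

\begin{prop}\label{prop:compact}
If a limit profile satisfies $\int_0^\infty\kappa<\infty$, then $[0,\infty)$ is totally bounded for $D$.
\end{prop}

\begin{proof}
Let $x=x^N$ be paths which produce the profile. Call $r>0$ a \emph{width} if there is an integer $K$ such that, for every $T$ and all large $N$, some subspace of dimension at most $K$ is within distance $r$ of every point of $x([0,T])$. In that case, for $\eps\in(0,1)$, the set $x([0,T])$ is covered by $K'\le(3/\eps)^K$ balls of radius $r+\eps$. It therefore suffices to show that there are arbitrarily small widths. Clearly $1$ is a width.

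Let $r$ be a width and let $\eps\in(0,1)$ be rational. Choose $p$ with
\[
p\eps^2/4>\log3+C_0\int_0^\infty\kappa+1 .
\]
This choice does not depend on $T$. Compare Proposition \ref{prop:track}, for $S=0$ and $\eta=1/2$, with the first bound of Lemma \ref{lem:vol}. For each integer $T$ and large $N$, we find a run which satisfies \eqref{eq:close} and has an $(\eps,p)$-bounded matrix. Let $Q_0\subset Q$ be a subspace of codimension at most $p$ on which $J$ has norm at most $(1+\eps)g$.

The positive parts of the centres of the $K'$ balls span a space which is within $r+\eps$ of every $x_l^+$, and hence of every $\bar x_k$. Project this space orthogonally on $Q$, and add $Q\cap Q_0^\perp$. We obtain a space $E\subset Q$ of dimension at most $K'+p$. Since $\bar q_k\in Q$, \eqref{eq:rep} gives
\[
\dist(\bar q_k,E)\le r+\eps+Ce^{-\omega kh}.
\]
The component of $\bar q_k$ orthogonal to $E$ belongs to $Q_0$. Using \eqref{eq:rep} again, together with $\|\dot x\|\le C$ and $h\le\sigma(T)$, we get
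\[
\dist\big(x(t),JE+\R\one\big)\le(1+\eps)g(r+\eps)+Ce^{-\omega t}\qquad(t\le T).
\]
The last term is at most $\eps$ outside an initial interval which does not depend on $T$. On that interval, the path is within $\eps$ of a bounded number of its points, and we add these to the subspace. Thus $(1+\eps)g(r+\eps)+\eps$ is a width. The infimum $r_*$ of the widths consequently satisfies $r_*\le gr_*$, and so it is zero.
\end{proof}

\begin{prop}\label{prop:decay}
Suppose that a limit profile satisfies $\int_0^\infty\kappa<\infty$, and that
\begin{equation}\label{eq:rec}
\liminf_{T\to\infty,\ T\in\N}D(S,T)=0\qquad\text{for every }S\in\N .
\end{equation}
Then $R(t)\to0$ as $t\to\infty$.
\end{prop}

\begin{proof}
Fix a rational $\eps\in(0,1)$ and put $\eta=\eps^2/40$. Choose $S$ with $C_0\int_S^\infty\kappa<\eta$, and a rational $r$ between $(1+2\eta)\sigma(S)$ and $(1+3\eta)\sigma(S)$.

In any run, $Y_n-(1-h)^nY_0\in\spn(\one,\Gamma)$. Hence \eqref{eq:close} implies
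\[
\dist\big(Y_0,\spn(\one,\Gamma)\big)\le(1+\eta)\sigma(S)+\|x(S)-x(T)\|+2A\sigma(T)+3e^{-(T-S)} .
\]
By \eqref{eq:rec}, there are arbitrarily large $T$ for which this is at most $r$ when $N$ is large. By Proposition \ref{prop:track}, the runs satisfying \eqref{eq:close} have measure at least $\cV(\sigma_0)e^{-2\eta N}$. By Lemma \ref{lem:vol}, those among them whose matrix is not $\eps$-Gaussian have measure at most
\[
\cV(r)e^{-10\eta N}\le\cV(\sigma_0)e^{-7\eta N}.
\]
So some run satisfies \eqref{eq:close} and has an $\eps$-Gaussian matrix. Apply \eqref{eq:onQ} to $\bar q_k$ and use \eqref{eq:rep}. With $\eps_k=\eps+e^{-\omega kh}$, this yields
\begin{equation}\label{eq:gauss}
\cW\big(x_k,\cN(m(\bar x_k),g^2\|\bar x_k\|^2)\big)\le C\eps_k .
\end{equation}

Since $\Lambda<1$, there are $\theta>0$ and $\lambda_0\in(0,1)$ such that
\[
g\,e_2(\theta)\le\lambda_0,\qquad b^+e_1(\theta)\le\lambda_0\theta .
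\]
For $b>0$ this follows from \eqref{eq:Lambda}, and for $b\le0$ we take $\theta$ small. Put $L_k=\max(g\|\bar x_k\|,m(\bar x_k)/\theta)$. The first two moments of the positive part of a Gaussian variable are nondecreasing in its mean and in its variance. Comparing with $L_k(\theta+\zeta)$, we deduce from \eqref{eq:test} and \eqref{eq:gauss} that
\[
\max\big(g\|x_k^+\|,\,m(x_k^+)/\theta\big)\le\lambda_0L_k+C\eps_k .
\]
Now $\bar x_{k+1}=(1-h)\bar x_k+h\gamma_kx_k^+$, and therefore
\[
L_{k+1}\le\big(1-(1-\lambda_0)h\big)L_k+Ch\eps_k,\qquad L_0=0 .
\]
With $\omega'=\min(\omega,1-\lambda_0)/2$, we get $L_k\le C(\eps+e^{-\omega'kh})$. By \eqref{eq:rep}, it follows that $R(t)\le C(\eps+e^{-\omega'(t-S)})$ on $[S,T]$. Since $T$ is arbitrarily large, $\limsup_{t\to\infty}R(t)\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ode}, 1)]
By scaling, we may suppose that $\max(g,\Lambda)<1<\lambda$. It suffices to find $T$ such that, w.h.p., all solutions satisfy $\|y(T)\|\le e^{\lambda T}\|y(0)\|$. Iteration and Gronwall's lemma then give the claim.

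Suppose that no such $T$ exists. For each integer $T$, the failure probability is then bounded away from zero along a subsequence of sizes $N$. Typicality involves only countably many events, each of which holds w.h.p. A diagonal choice thus gives a typical sequence, times $T_N\to\infty$, and solutions with $\|y(0)\|=1$ and $\|y(T_N)\|>e^{\lambda T_N}$.

Put
\[
\tau(t)=t+\max_{s\le t}\big(\log\|y(s)\|-s\big),\qquad x(\tau(t))=e^{-\tau(t)}y(t).
\]
The function $\tau$ is Lipschitz with $\dot\tau\ge1$. Hence $x$ is admissible, with $\gamma(\tau(t))=1/\dot\tau(t)$. Moreover $\dot\tau(t)=1$ whenever $\|x(\tau(t))\|<1$. Let $\ell_N=\tau(T_N)\ge\lambda T_N$. The set of times in $[0,\ell_N]$ at which $\|x\|<1$ has measure at most $T_N$, so
\begin{equation}\label{eq:density}
\frac1{\ell_N}\int_0^{\ell_N}\|x(s)\|\,ds\ge1-\frac1\lambda .
\end{equation}

Let $U$ be uniform on $[0,\ell_N]$, and consider the profile of the admissible path $x(U+\cdot)$. By the Arzel\`a--Ascoli theorem, it converges in law along a subsequence to a random triple $(R,D,\kappa)$. Every point in the support of the limit law is a limit profile. The law of $(R,D)$ is invariant under time shifts, and $\E R(0)>0$ by \eqref{eq:density}.

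For every real $u$ we have $\int_\R\chi(ue^{\omega t})\,dt\le1/\omega$. Therefore, for fixed $T$,
\[
\E\int_0^T\kappa_{x(U+\cdot)}(t)\,dt\le\frac1{N\ell_N}\sum_i\int_0^{\ell_N+T}\!\!\int_\R\chi(x_i(s)e^{\omega t})\,dt\,ds\le\frac{\ell_N+T}{\omega\ell_N}.
\]
Thus $\E\int_0^\infty\kappa\le1/\omega$. By Proposition \ref{prop:compact}, $[0,\infty)$ is almost surely totally bounded for $D$.

Given $\eps>0$ and an integer $K\ge1$, call $S\in\N$ \emph{isolated} if $D(S,T)>\eps$ for all integers $T\ge S+K$. By total boundedness, there are almost surely finitely many isolated integers. The probability that $S$ is isolated thus tends to zero as $S\to\infty$. By stationarity it does not depend on $S$, so it is zero. Hence \eqref{eq:rec} holds almost surely, and Proposition \ref{prop:decay} gives $R(t)\to0$ almost surely. This contradicts $\E R(t)=\E R(0)>0$.
\end{proof}

\subsection{A trapping cone}

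We now suppose that $b>0$, with no restriction on $g$, and scale so that $\Lambda=1$. Let $\theta$ be as in \eqref{eq:Lambda}. Write $e_i=e_i(\theta)$ and $\alpha=\mathbb P(\theta+\zeta>0)$. Gaussian integration by parts gives $e_2^2=\alpha+\theta e_1$ and $e_1>\theta\alpha$. Consequently
\begin{equation}\label{eq:gap}
g^2\alpha+\theta g^2e_1=1,\qquad0<b\alpha<1,\qquad\lambda_1:=|b\alpha-\theta g^2e_1|<1 .
\end{equation}

We first construct an approximate eigenvector. With a seed $\xi_*$, put
\[
z_0=\theta\one+\xi_*,\qquad z_{k+1}=\theta\one+Jz_k^+ .
\]
Since $ge_2=1$, Lemma \ref{lem:se} associates with $z_k-\theta\one$ a standard normal variable $\eta_k$. For jointly Gaussian standard variables $\eta,\eta'$ and Lipschitz $f$, the Hermite expansion gives
\[
\E(f(\eta)-f(\eta'))^2\le\E f'(\zeta)^2\;\E(\eta-\eta')^2 .
\]
Hence $\E(\eta_{k+1}-\eta_k)^2\le2(g^2\alpha)^k$, which tends to zero. Also $m(z_k^+)\to be_1=\theta$ in probability. Given $r>0$, we can therefore fix $K\ge1$ such that $z=z_K$ satisfies, with probability tending to one,
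\begin{equation}\label{eq:z}
\cW(z,\cN(\theta,1))\le r^2,\qquad\|Jz^+-(z-\theta\one)\|\le r^2,\qquad\|Wz^+-z\|\le r^2 .
\end{equation}
For small $r$ we have $\|z\|\ge1$.

Let $\Pi$ be the diagonal matrix with entries $\one_{\{z_i>0\}}$. Decompose each vector as
\[
v=\mathsf p(v)z+\mathsf q(v)\one+v^\perp,\qquad v^\perp\perp z,\one .
\]
For small $r$, the coefficients are bounded by $C\|v\|$. Fix $H\ge1$ with $\lambda_1+1/H<1$, and define the seminorm
\[
[v]=H|\mathsf q(v)|+\|v^\perp\| .
\]

\begin{lem}\label{lem:contr}
There is $\lambda_2<1$ such that the following holds for small $\eps$ and $r\le\eps$. Suppose that $\|J\|_\op\le3g$ and that \eqref{eq:z} holds. Consider an exploration with an $\eps$-Gaussian matrix $\Gamma$, such that $z^+,\Pi\one\in Q$ and $z-\theta\one\in JQ$. Let $v\in\spn(\one,\Gamma)$.

1) If $\Pi v\in Q$, then $[W\Pi v]\le\lambda_2[v]+Cr^2\|v\|$.

2) For a set $I$ of at most $\varrho N$ indices, $\|\one_Iv\|\le C\eps[v]+C(r^2+\varrho^{1/4})\|v\|$.
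\end{lem}

\begin{proof}
Since $\Gamma$ is $\eps$-Gaussian, the Gram matrix of $(\one,\Gamma)$ is within $C\eps$ of the identity in operator norm. Suppose that $v^\perp\ne0$, and let $\hat v=v^\perp/\|v^\perp\|$. The vectors $\one$, $z-\theta\one$ and $\hat v$ lie in $\spn(\one,\Gamma)$ and are orthonormal up to $O(\eps)$. Hence $(z-\theta\one,\hat v)$ is within $C\eps$ of $\Gamma O$ for some $O$ with orthonormal columns, and
\begin{equation}\label{eq:pair}
\cW\big((z-\theta\one,\hat v),\cN(0,I_2)\big)\le C\eps .
\end{equation}
The Gaussian fourth moment now gives $\|\one_I\hat v\|\le C(\eps+\varrho^{1/4})$. In the same way, \eqref{eq:z} gives $\|\one_Iz\|\le r^2+C\varrho^{1/4}$. This proves 2).

For $u\in Q$, the bound on the Gram matrix and \eqref{eq:z} give
\[
\langle\one,Ju\rangle=O(\eps)\|u\|,\qquad\langle z-\theta\one,Ju\rangle=g^2\langle z^+,u\rangle+O(\eps)\|u\| .
\]
It follows that
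\[
\mathsf q(Wu)=m(u)-\theta g^2\langle z^+,u\rangle+O(\eps)\|u\|,\qquad\|(Wu)^\perp\|\le(1+\eps)g\|u\| .
\]
We apply this to $u=\Pi\one$ and to $u=\Pi\hat v$. The latter belongs to $Q$ because $\Pi z=z^+$. The Gaussian law has no atom, so by \eqref{eq:z} and \eqref{eq:pair} the quantities $m(u)$, $\langle z^+,u\rangle$ and $\|u\|$ approach their Gaussian values as $\eps\to0$, uniformly in the other data. These values are $(b\alpha,e_1,\sqrt\alpha)$ in the first case and $(0,0,\sqrt\alpha)$ in the second. Thus
\[
[W\Pi\one]\le H\lambda_1+g\sqrt\alpha+o(1),\qquad[W\Pi\hat v]\le g\sqrt\alpha+o(1).
\]
Finally, $[W\Pi z]\le Cr^2$ by \eqref{eq:z}. In view of \eqref{eq:gap}, we obtain 1) with any $\lambda_2$ strictly between $\max(\lambda_1+1/H,g\sqrt\alpha)$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ode}, 2)]
We shall choose $\eps$, $T$, $h=T/n$ and $r$, in this order. Constants $C_T$ may depend on $\eps$ and $T$, but not on $h$, $r$ or $N$.

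{\bf Part 1: the nonlinear error is sparse.} Let $\|y(0)-z\|\le r$ and put $v(t)=(e^{-t}y(t)-z)/r$. Then
\[
\dot v=-v+W(\Pi v+\varphi)+\frac{Wz^+-z}r,\qquad\varphi=\frac{(z+rv)^+-z^+}r-\Pi v .
\]
We have $|\varphi_i|\le|v_i|$, and $\varphi_i=0$ unless $|z_i|\le r|v_i|$. Hence $\|v\|,\|\dot v\|\le C_T$ on $[0,T]$. The values $v_k,\varphi_k$ at time $kh$ satisfy
\[
\|v_{k+1}-(1-h)v_k-hW(\Pi v_k+\varphi_k)\|\le C_Th(h+r).
\]
On the support of $\varphi_k$, either $|z_i|\le\sqrt r$ or $|v_{k,i}|\ge1/\sqrt r$. By \eqref{eq:z} and Markov's inequality, this support has at most $\varrho N$ elements, where $\varrho=C_T\sqrt r$.

Fix a deterministic $h$-net $\mathcal A$, containing $0$, of the vectors with norm at most $C_T$ and at most $\varrho N$ nonzero coordinates. Counting the supports, we can arrange that
\[
\#\mathcal A\le1+\binom N{\lfloor\varrho N\rfloor}(3C_T/h)^{\varrho N}.
\]
For small $r$ and large $N$, this gives $(\#\mathcal A)^n\le e^{\eps^2N/20}$.

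{\bf Part 2: two explorations.} For a new seed $\xi$ and $(\tilde\varphi_k)\in\mathcal A^n$, put
\[
U_0=\frac3\eps\,\xi,\qquad U_{k+1}=(1-h)U_k+hW(\Pi U_k+\tilde\varphi_k).
\]
Consider the exploration with seeds $\xi_*,\xi$ whose queries are $z_0^+,\dots,z_K^+$ and $\Pi\one$, followed by $\Pi U_k$ and $\tilde\varphi_k$ for $k<n$. Every $U_k$ belongs to $\spn(\one,\Gamma)$.

Given $(J,\xi_*)$, call $\xi$ \emph{bad} if $\Gamma$ fails to be $\eps$-Gaussian for some $(\tilde\varphi_k)$. By Lemma \ref{lem:conc}, a union bound and Markov's inequality, the bad seeds have Gaussian measure at most $e^{-\eps^2N/4}$, with probability tending to one. So w.h.p.\ there is a value of $\xi_*$ for which both this bound and \eqref{eq:z} hold. We fix such a value.

For any $v_0$ with $\|v_0\|\le1$, the Gaussian shift formula and the Cauchy--Schwarz inequality give
\[
\mathbb P_\xi(\xi+\eps v_0/3\text{ is bad})\le e^{-\eps^2N/8}e^{\eps^2N/18}.
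\]
For large $N$ there is thus, for every $v_0$, some $\xi$ such that neither $\xi$ nor $\xi+\eps v_0/3$ is bad. Let $U$ be the sequence with seed $\xi$ and $\tilde\varphi_k=0$. Let $U'$ be the sequence with seed $\xi+\eps v_0/3$ and with $\|\tilde\varphi_k-\varphi_k\|\le h$. By linearity and Gronwall's lemma,
\begin{equation}\label{eq:diff}
\|U_k'-U_k-v_k\|\le C_T(h+r),\qquad\|U_k\|+\|U_k'\|\le C_T .
\end{equation}

{\bf Part 3: contraction.} Put $L_k=[U_k]+[U_k']$, so that $L_0\le C/\eps$. Apply Lemma \ref{lem:contr} to each of the two explorations. Its second assertion, with $I$ the support of $\varphi_k$, and \eqref{eq:diff} yield
\[
\|\tilde\varphi_k\|\le h+\|\one_Iv_k\|\le C\eps L_k+C_T(h+r^{1/8}).
\]
Its first assertion then gives
\[
L_{k+1}\le\big(1-h(1-\lambda_2-C\eps)\big)L_k+C_Th(h+r^{1/8}).
\]
Fix $\eps$ so small that the lemma applies and $C\eps\le(1-\lambda_2)/2$. We obtain
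\[
[v(T)]\le\frac C\eps\,e^{-(1-\lambda_2)T/2}+C_T(h+r^{1/8}).
\]
Choose $T$, then $h$, then $r$, so that this is at most $1/4$. With $\mathsf p=\mathsf p(v(T))$, we have $|\mathsf p|\le C_T$ and
\[
\|e^{-T}y(T)-(1+r\mathsf p)z\|\le r/4 .
\]
For small $r$, the claim follows with $R=(1+r\mathsf p)e^T$.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}

We return to the original parameters, and fix a matrix with $\|J\|_\op\le3g$ for which $W$ is invertible. Both properties hold w.h.p.

\subsection{Fluid approximation and a Doeblin bound}

\begin{prop}\label{prop:fluid}
The process does not explode. If $y$ solves \eqref{eq:ode} with $y(0)=x$, then
\[
\E_x\sup_{t\le T}\|X(t)-e^{-\nu t}y(t)\|^2\le C_T(1+\|x\|),
\]
where $C_T$ does not depend on $N$.
\end{prop}

\begin{proof}
Let $\mathbf a=(a_j)$, and let $\tilde Z$ be the vector of compensated counting processes. Then
\[
X(t)=x+\int_0^t(-\nu X+WX^++W\mathbf a)\,ds+W\tilde Z(t).
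\]
After localisation, Doob's inequality gives
\[
\E_x\sup_{s\le t}\|\tilde Z(s)\|^2\le4\int_0^t\big(a+\E_x\|X(s)\|\big)\,ds .
\]
By Gronwall's lemma, $\E_x\sup_{t\le T}\|X(t)\|^2\le C_T(1+\|x\|^2)$, which excludes explosion. Inserting this bound gives $\E_x\sup_{t\le T}\|\tilde Z(t)\|^2\le C_T(1+\|x\|)$. The function $e^{-\nu t}y(t)$ solves the same equation as $X$, without $\mathbf a$ and $\tilde Z$. A second application of Gronwall's lemma finishes the proof.
\end{proof}

We shall use the following observation twice. Prescribe the number of spikes of each unit on a bounded time interval. The joint density of the spike times is the product of the rates at the spikes, multiplied by the exponential of minus the integrated total rate. For $x$ in a fixed ball, all rates along such paths lie between $\min_ja_j$ and a finite constant. The density is therefore bounded below, uniformly on the ball.

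\begin{prop}\label{prop:doeblin}
For every ball $B$ and all large $S$, there are $\beta>0$ and a probability measure $\mu_0$ such that $P_S(x,\cdot)\ge\beta\mu_0$ for all $x\in B$.
\end{prop}

\begin{proof}
Suppose that each unit $j$ spikes exactly once in $[0,S]$, at a time $\tau_j\in(S-1,S)$. Then
\[
X(S)=e^{-\nu S}x+W\big(e^{-\nu(S-\tau_j)}\big)_{j\le N}.
\]
Since $W$ is invertible, $P_S(x,\cdot)$ dominates a constant multiple of Lebesgue measure on $e^{-\nu S}x+W(e^{-\nu},1)^N$, uniformly in $x\in B$. For large $S$, all these sets contain a common open ball.
\end{proof}

\subsection{Conclusion}

We use Harris' theorem in the form given in \cite{HM}. Let $P$ be a Markov kernel with $PV_0\le\vartheta V_0+K$, where $V_0\ge0$ and $\vartheta<1$. Suppose that $P$ satisfies a Doeblin bound on $\{V_0\le K'\}$ for some $K'>2K/(1-\vartheta)$. Then $P$ has a unique invariant probability $\mu$, and $\sup_{|f|\le1+V_0}|P^kf(x)-\mu(f)|$ is at most $1+V_0(x)$ times a geometrically decreasing sequence.

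\begin{proof}[Proof of Theorem \ref{theo:main}]
1) Apply Theorem \ref{theo:ode}, 1) with some $\lambda<\nu$. There is $T$, independent of $N$, such that w.h.p.\ $e^{-\nu T}\|y(T)\|\le\|y(0)\|/2$ for all solutions. By Proposition \ref{prop:fluid},
\[
\E_x\|X(T)\|^2\le\tfrac12\|x\|^2+2C_T(1+\|x\|)\le\tfrac34\|x\|^2+C .
\]
Iterating, and using Proposition \ref{prop:fluid} between multiples of $T$, we obtain \eqref{eq:moment}.

With $V_0(x)=\|x\|^2$, we have $P_{kT}V_0\le\frac34V_0+4C$ for all $k\ge1$. By Proposition \ref{prop:doeblin}, Harris' theorem applies to $P_{kT}$ for large $k$. The invariant probability $\mu$ of this kernel is unique, so it is invariant for every $P_t$. The bound \eqref{eq:moment} extends the exponential convergence to all times.

Finally, let $\mu(B)>0$. The function $x\mapsto\mathbb P_x(\int_0^\infty\one_B(X(t))\,dt=\infty)$ is bounded and invariant under $P_t$, so it is constant. It is positive by stationarity under $\mu$, and hence equal to one by L\'evy's zero--one law. This is Harris recurrence.

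2) Take $\lambda\in(\nu,\Lambda)$, and let $T,r,z$ be given by Theorem \ref{theo:ode}, 2). Constants may now depend on the network. Put $\vartheta=e^{(\lambda-\nu)T}>1$ and
\[
\mathcal C(R)=\{R'u:R'\ge R,\ \|u-z\|\le r\}.
\]
Let $x=R'u\in\mathcal C(R)$ with $R\ge1$. By homogeneity, $e^{-\nu T}y(T)$ is within $R''r/2$ of $R''z$ for some $R''\ge\vartheta R'$. Also $\|e^{-\nu t}y(t)\|\ge2cR'$ on $[0,T]$ for some $c>0$. By Proposition \ref{prop:fluid} and Chebyshev's inequality,
\[
\mathbb P_x\Big(X(T)\in\mathcal C(\vartheta R),\ \inf_{t\le T}\|X(t)\|\ge cR\Big)\ge1-\frac CR .
\]
Choose $R_0\ge1$ with $\sum_{k\ge0}C/(\vartheta^kR_0)\le1/2$. By the Markov property, from every point of $\mathcal C(R_0)$ we have $\|X(t)\|\to\infty$ with probability at least $1/2$.

Now let $x$ lie in a fixed ball. Suppose that each unit $j$ spikes exactly $\lfloor Rz_j^+/\Lambda\rfloor$ times in $[0,s]$. If $s$ is small enough, depending on $R$, then
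\[
\|X(s)-Rz\|\le\|x\|+\|W\|_\op+Rr/2+1 .
\]
For large $R$ this implies $X(s)\in\mathcal C(R_0)$. The probability of this event is bounded below on the ball. Hence $\Phi(x)=\mathbb P_x(\|X(t)\|\to\infty)$ is bounded away from zero on every ball.

Fix a closed ball, and consider the successive visits of $X$ to it, separated by at least one unit of time. If $\|X(t)\|\to\infty$, there are finitely many of them. Let $\mathcal I$ be the event that there are infinitely many. By the strong Markov property, the conditional probability of $\mathcal I$ at each visit is bounded away from one. L\'evy's zero--one law then gives $\mathbb P_x(\mathcal I)=0$. As this holds for every ball, $\|X(t)\|\to\infty$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

\bibitem{BaM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.

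\bibitem{BAG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102, 1995.

\bibitem{Bo} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.

\bibitem{Bu} G. Bunin. Ecological communities with Lotka--Volterra dynamics. \emph{Phys. Rev. E} 95, 2017.

\bibitem{CGMT} M. Costa, C. Graham, L. Marsalle and V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. \emph{Adv. in Appl. Probab.} 52, 2020.

\bibitem{CMM} M. Costa, P. Maillard and A. Muraro. (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two. arXiv:2305.08498, 2023.

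\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5, 1995.

\bibitem{Da} G. Darbo. Punti uniti in trasformazioni a codominio non compatto. \emph{Rend. Sem. Mat. Univ. Padova} 24, 1955.

\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko. Nonlinear analogue of the May--Wigner instability transition. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{KS} J. Kadmon and H. Sompolinsky. Transition to chaos in random neuronal networks. \emph{Phys. Rev. X} 5, 2015.

\bibitem{May} R. M. May. Will a large complex system be stable? \emph{Nature} 238, 1972.

\bibitem{MR} A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. \emph{IEEE Trans. Inform. Theory} 62, 2016.

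\bibitem{RL} M. B. Raad and E. L\"ocherbach. Stability for Hawkes processes with inhibition. arXiv:2004.01887, 2020.

\bibitem{SRR} D. Sulem, V. Rivoirard and J. Rousseau. Bayesian estimation of nonlinear Hawkes processes. \emph{Bernoulli} 30, 2024.

\bibitem{Tao} T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields} 155, 2013.

\end{thebibliography}

\end{document}
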